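# A Short Convergence Analysis for Over-Parameterized Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Lu, Wu and Yang showed that least squares over ReLU networks of bounded $W^{1,\infty}$ norm has expected squared error $O(n^{-1/d})$, however wide the networks are. We prove this theorem from two averaging identities. Averaging the target over a randomly rounded grid point gives an admissible network in closed form. Averaging Taylor's formula over its base point reduces the statistical error to the variance of a sample mean. The proof uses no empirical process theory, gives explicit constants, and needs only a Lipschitz target and noise of finite variance. The same statistical lemma yields the companion rates for the deep Ritz method and for sigmoidal networks.

**AMS subject classifications:** 62G08, 65N15, 68T07

**Key words:** Over-parameterization, convergence rate, randomized rounding, averaged Taylor formula.

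## 1 Introduction

A network with more parameters than data can minimize the empirical risk and still predict badly [12]. One remedy is to constrain the weights [9, 16, 18]; see [10] for a survey. Jiao, Lu, Wu and Yang [8] constrain only the function that the network computes. Their main result [8, Theorems 3.1 and 4.4] says that a $W^{1,\infty}$ bound gives the rate $n^{-1/d}$ in ReLU regression, at fixed depth and arbitrarily large width. Their approximation argument builds networks for squares, products, monomials and localized Taylor polynomials. Their statistical argument combines symmetrization, contraction, Massart's lemma, chaining and the metric entropy of Sobolev balls.

The shortest alternative we know of combines two other lines of work. Piecewise linear interpolation gives ReLU approximants with controlled Lipschitz constant; see Hong and Kratsios [7], who use the Kuhn triangulation, and the related constructions in [15, 19]. Uniform deviations over Lipschitz functions, a subject going back to Dudley [4], can be bounded by Fourier smoothing [1, 3] or by Kloeckner's decomposition method [11]. Kloeckner's argument is the closest to ours. He expands the test function over nested dyadic partitions, or in wavelets for higher smoothness, bounds each term by its variance, and optimizes a truncation level.

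We keep the variance bound and replace the expansion by Taylor's formula. No partition, basis or coefficient estimate is then needed, and one computation covers all the orders of smoothness in [8]. The averaged Taylor formula is Sobolev's classical integral representation [2, Chapter 4], and integral representations have been combined with Rademacher complexities in [5]. We have not seen the argument below elsewhere. Our contributions are the following.

- We bound the statistical error by one elementary lemma, valid for any design distribution and any square-integrable multiplier.
- We obtain the error, the Lipschitz bound and the ReLU realization of the Kuhn interpolant from a single formula, without a triangulation. The interpolant and its properties are known [7, 19], and the formula is the threshold form of the Lovász extension [13].
- We deduce the main theorem of [8], for its stated architectures and under weaker hypotheses. With one further lemma, based on Mhaskar's method [14], we also deduce its two companion theorems.

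Section 2 fixes notation and Section 3 describes the results. Section 4 derives them from three lemmas, and Section 5 concludes. The lemmas are proved in Appendix A. The whole proof of the main theorem consists of Sections 4.1 and A.1.

## 2 Notations and background

Throughout, $d\ge3$, $Q=[0,1]^d$ and $\sigma(a)=\max\{a,0\}$. The floor $\lfloor\cdot\rfloor$ is the usual one and acts coordinatewise on vectors. For a multi-index $\alpha$, put $|\alpha|=\sum_i\alpha_i$. The letter $K$ denotes a compact convex subset of $Q$ with nonempty interior. Constants $\mathfrak C$ may change from line to line.

Given independent copies $(X_i,\zeta_i)$, $1\le i\le n$, of a random pair $(X,\zeta)\in K\times\mathbb R$, define the linear functional

$$G_\zeta(\psi)=\frac1n\sum_{i=1}^n\zeta_i\psi(X_i)-\mathbb E[\zeta\psi(X)].$$

We write $G_1$ when $\zeta\equiv1$.

### 2.1 Sobolev and Hölder spaces

As in [8], the norms of $C^t(K)$ and $W^{t,\infty}(K)$ are $\max_{|\alpha|\le t}\|D^\alpha\psi\|_\infty$. In either norm, Leibniz' rule gives $\|\psi^2\|\le2^t\|\psi\|^2$.

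The bound $\|\psi\|_{W^{1,\infty}(Q)}\le R$ means that $|\psi|\le R$ and $|\psi(x)-\psi(y)|\le R\|x-y\|_1$. Such a function is a uniform limit of functions with $C^1(Q)$ norm at most $R$: extend it by clamping each coordinate to $[0,1]$, then mollify.

The Hölder class $\mathcal H^\beta(Q,B)$ consists of the functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, those of top order being Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $B$. We use only that its members satisfy $\|\psi\|_{W^{s,\infty}(Q)}\le B$ for every integer $0\le s\le\beta$.

### 2.2 Neural network

A network of depth $L$ is a composition of $L$ affine maps, with an activation $\rho$ applied coordinatewise between consecutive maps. It thus has $L-1$ hidden layers. It is a *ReLU* network if $\rho=\sigma$, and *sigmoidal* if $\rho(a)=\tanh a$ or $\rho(a)=1/(1+e^{-a})$.

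Following [8], $\mathcal{NN}(W,L,\|\cdot\|,R)$ is the set of functions of norm at most $R$ computed by networks of depth $L$ and width at most $W$. In $\mathcal{NN}(L,\mathfrak n_\theta,\|\cdot\|,R)$, the bound on the width is replaced by a bound $\mathfrak n_\theta$ on the number of nonzero weights.

Estimators are measurable empirical risk minimizers. If the empirical risk is minimized only to within $\tau$, the proofs apply unchanged and the bounds increase by a constant multiple of $\tau$.

## 3 Main result

### 3.1 Regression model

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where

$$Y=f_0(X)+\xi.$$

Here $X$ has an arbitrary law $\mu$ on $Q$. The noise $\xi$ is independent of $X$, with mean zero and variance $V^2<\infty$. The estimator $\widehat f$ minimizes $\widehat{\mathcal L}(f)=\frac1n\sum_i(f(X_i)-Y_i)^2$ over a network class $\mathcal P$.

**Theorem 3.1** (Informal version of Theorem 4.1). *Let $f_0\in\mathcal H^\beta(Q,B)$ with $\beta\ge1$. For every ReLU class $\mathcal P=\mathcal{NN}(W,L,\|\cdot\|_{W^{1,\infty}},2B)$ with $W\ge d\,2^{d+1}\sqrt n$ and $L\ge\lceil\log_2d\rceil+3$,*

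$$\mathbb E\|\widehat f-f_0\|_{L^2(\mu)}^2\le\mathfrak C(d,B,V)\,n^{-1/d}.$$

The theorem in [8] assumes $\beta\ge2$ and $d\ge\lfloor\beta\rfloor$. Neither restriction is needed here.

### 3.2 Deep Ritz method

Let $\Omega\subset Q$ be nonempty, open and convex. Let $u^*$ be the weak solution of $-\Delta u+wu=f$ in $\Omega$ with $\partial u/\partial\boldsymbol n=g$ on $\partial\Omega$. Its energy functional is

$$\mathcal L(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2+\tfrac12wu^2-fu\Big)-\int_{\partial\Omega}gu.$$

Draw $n$ independent uniform points $X_i$ in $\Omega$ and $n$ independent uniform points $Y_i$ on $\partial\Omega$. The estimator $\widehat u$ minimizes over $\mathcal P$ the sampled energy

$$\widehat{\mathcal L}(u)=\frac{|\Omega|}n\sum_{i=1}^n\Big(\tfrac12|\nabla u|^2+\tfrac12wu^2-fu\Big)(X_i)-\frac{|\partial\Omega|}n\sum_{i=1}^n(gu)(Y_i).$$

**Theorem 3.2** (Informal version of Theorem 4.2). *If $u^*\in W^{4,p}(\Omega)$ with $p>d$, then sigmoidal networks with a suitable $C^2$ bound and any $\mathfrak n_\theta\ge\mathfrak C\sqrt n$ achieve $\mathbb E\|\widehat u-u^*\|_{H^1(\Omega)}^2\le\mathfrak Cn^{-1/d}$.*

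### 3.3 The smoothness of network

In regression, constraining more derivatives improves the rate.

**Theorem 3.3** (Informal version of Theorem 4.3). *Let $f_0\in\mathcal H^\beta(Q,B)$, and let $t$ be an integer with $1\le t\le\beta-1$ and $t<d/2$. Every sufficiently large sigmoidal class with $C^t$ bound $2B$ achieves $\mathbb E\|\widehat f-f_0\|^2_{L^2(\mu)}\le\mathfrak Cn^{-t/d}$.*

## 4 Proofs

### 4.1 Proof of Theorem 3.1

**Step 1. Error decomposition.**

**Proposition 4.1.** *Put $h=\widehat f-f_0$. For every fixed $\bar f\in\mathcal P$,*

$$\mathbb E\|h\|_{L^2(\mu)}^2\le\underbrace{\|\bar f-f_0\|_{L^2(\mu)}^2}_{\mathcal E_{app}}+\underbrace{\mathbb E\big[2G_\xi(h)-G_1(h^2)\big]}_{\mathcal E_{sta}}.$$

*Proof.* Expanding the squares gives

$$\widehat{\mathcal L}(f)-\widehat{\mathcal L}(f_0)=\|f-f_0\|_{L^2(\mu)}^2+G_1\big((f-f_0)^2\big)-2G_\xi(f-f_0).$$

The value at $\widehat f$ is at most the value at $\bar f$, and the latter has mean $\|\bar f-f_0\|^2_{L^2(\mu)}$. □

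**Step 2. Approximation error bound.** The derivatives of $\bar f$ must be bounded, but they need not approximate those of $f_0$. It is therefore enough to round $x$ to a grid, using one random threshold for all coordinates.

**Lemma 4.1.** *Let $\|f_0\|_{W^{1,\infty}(Q)}\le B$, let $N\ge1$ be an integer, and put $\mathbf 1=(1,\dots,1)$. The function*

$$\bar f(x)=\int_0^1f_0\Big(\frac{\lfloor Nx+u\mathbf 1\rfloor}{N}\Big)\,du,\qquad x\in Q, \tag{4.1}$$

*satisfies $\|\bar f-f_0\|_\infty\le dB/N$. It belongs to the ReLU class $\mathcal{NN}(W,L,\|\cdot\|_{W^{1,\infty}},B)$ whenever*

$$W\ge2d(N+1)^d,\qquad L\ge\lceil\log_2d\rceil+3. \tag{4.2}$$

**Step 3. Statistical error bound.** One random variable controls all test functions at once, including those that depend on the sample. The main theorem uses only $t=1$.

**Lemma 4.2.** *Let $t$ be an integer with $1\le t<d/2$. Let $(X,\zeta)$ have any law on $K\times\mathbb R$ with $v=(\mathbb E\zeta^2)^{1/2}<\infty$. There is a random variable $Z\ge0$ such that*

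$$|G_\zeta(\psi)|\le Z\,\|\psi\|_{C^t(K)}\quad\text{for all }\psi\in C^t(K),\qquad\mathbb EZ\le5d^t\,v\,n^{-t/d}.$$

*For $K=Q$ and $t=1$, the same holds with $W^{1,\infty}(Q)$ in place of $C^1(Q)$.*

**Step 4. Total error bound.**

**Theorem 4.1.** *Let $\|f_0\|_{W^{1,\infty}(Q)}\le B$ and $N=\lfloor n^{1/(2d)}\rfloor$. For every ReLU class $\mathcal P=\mathcal{NN}(W,L,\|\cdot\|_{W^{1,\infty}},2B)$ satisfying (4.2),*

$$\mathbb E\|\widehat f-f_0\|_{L^2(\mu)}^2\le\big(4d^2B^2+90dB^2+30dBV\big)\,n^{-1/d}.$$

*Proof.* Since $N\ge\frac12n^{1/(2d)}$, Lemma 4.1 gives $\bar f\in\mathcal P$ with $\mathcal E_{app}\le4d^2B^2n^{-1/d}$. The $W^{1,\infty}$ norms of $h$ and $h^2$ are at most $3B$ and $18B^2$. Lemma 4.2, with $\zeta=\xi$ and with $\zeta=1$, gives $\mathcal E_{sta}\le5d(6BV+18B^2)n^{-1/d}$. Apply Proposition 4.1. □

Theorem 3.1 follows because $(N+1)^d\le2^d\sqrt n$.

**Remark 4.1.** Theorem 4.1 contains [8, Theorem 4.4]. That theorem takes $s=\lfloor\beta\rfloor\ge2$ and

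$$W=\mathfrak C_12^{k+kd/(s-1)},\qquad L=4\lceil\log_2(d+s-1)\rceil+2,\qquad k\ge\max\{\log_2\mathfrak C_2+1,\ \mathfrak C\log_2n\}.$$

The constants given in [8, Theorem A.1] satisfy $\mathfrak C_1\ge2d$ and $\mathfrak C_2\ge2^d$. The statement leaves $\mathfrak C$ unspecified, and we take $\mathfrak C=1$ without trying to minimize it. Since $N+1\le\max\{2,N^2\}$, we have $(N+1)^d\le\max\{2^d,n\}\le2^k$. Hence (4.2) holds.

The notation of [8] suppresses the dependence of the final constant on $V$. This dependence is unavoidable: for fixed $n$, the targets $f_0\equiv\pm B$ become indistinguishable under Gaussian noise as $V\to\infty$.

### 4.2 Proof of Theorem 3.2

Fix $p>d$. By the Sobolev embedding theorem, there is $\kappa=\kappa(\Omega,p)\ge1$ with $\|u\|_{C^3(\overline\Omega)}\le\kappa\|u\|_{W^{4,p}(\Omega)}$.

**Assumption 4.1.** The data satisfy $0<c_1\le w\le M$, $\|f\|_{L^2(\Omega)}\le M$ and $\|g\|_{L^2(\partial\Omega)}\le M$. The solution satisfies $\|u^*\|_{W^{4,p}(\Omega)}\le B$ and $\|u^*\|_{C^2(\overline\Omega)}\le B$.

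**Remark 4.2.** The proof in [8] also uses $w\ge c_1$ and the $C^2$ bound. It infers the latter from the $W^{4,p}$ bound by taking the embedding constant to be one. The $C^2$ bound does hold after replacing $B$ by $\kappa B$, but it cannot simply be omitted. On a ball with $|\Omega|\le3^{-p}$, take $w=1$, $f=3B$ and $g=0$. Then $u^*\equiv3B$ has $W^{4,p}$ norm at most $B$, yet functions bounded by $2B$ cannot approach it.

**Step 1. Error decomposition.** The weak formulation gives

$$\mathcal L(u)-\mathcal L(u^*)=\frac12\int_\Omega\Big(|\nabla(u-u^*)|^2+w(u-u^*)^2\Big).$$

For fixed $\bar u\in\mathcal P$ we have $\mathbb E\widehat{\mathcal L}(\widehat u)\le\mathbb E\widehat{\mathcal L}(\bar u)=\mathcal L(\bar u)$. As $|\Omega|\le1$, it follows that

$$\frac{\min\{1,c_1\}}2\,\mathbb E\|\widehat u-u^*\|^2_{H^1(\Omega)}\le\frac{d+M}2\|\bar u-u^*\|_{C^1(\overline\Omega)}^2+\mathbb E\big[\mathcal L(\widehat u)-\widehat{\mathcal L}(\widehat u)\big]. \tag{4.3}$$

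**Step 2. Approximation error bound.** At this point [8] quotes a theorem of Gühring and Raslan [6]. The following version of Mhaskar's theorem [14] suffices, and we prove it in Section A.2.

**Lemma 4.3.** *Let $1\le t<m$ and $L\ge2$ be integers, $0<\epsilon\le1$, and $\|\psi\|_{W^{m,\infty}(K)}\le A$. There is a sigmoidal network $\bar\psi$ of depth $L$, with at most $\mathfrak C(K,m)\epsilon^{-d/(m-t)}+2L$ nonzero weights, such that $\|\bar\psi-\psi\|_{C^t(K)}\le A\epsilon$.*

Apply it to $u^*$ with $K=\overline\Omega$, $t=2$, $m=3$, $A=\kappa B$ and $\epsilon=\kappa^{-1}n^{-1/(2d)}$. We obtain a network $\bar u$ with at most $\mathfrak C(\Omega,p)\sqrt n+2L$ nonzero weights and

$$\|\bar u-u^*\|_{C^2(\overline\Omega)}\le Bn^{-1/(2d)},\qquad\|\bar u\|_{C^2(\overline\Omega)}\le2B. \tag{4.4}$$

**Step 3. Statistical error bound.** Write $G'$ for the functional built from the boundary sample. Then

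$$\widehat{\mathcal L}(u)-\mathcal L(u)=|\Omega|\Big(\tfrac12G_1(|\nabla u|^2)+\tfrac12G_{w(X)}(u^2)-G_{f(X)}(u)\Big)-|\partial\Omega|\,G'_{g(Y)}(u).$$

If $\|u\|_{C^2}\le2B$, then $|\nabla u|^2$, $u^2$ and $u$ have $C^1$ norms at most $8dB^2$, $8B^2$ and $2B$. Lemma 4.2 allows any law on $\overline\Omega$, including one carried by the boundary. Applying it with $t=1$ to each term gives

$$\mathbb E\big|\widehat{\mathcal L}(\widehat u)-\mathcal L(\widehat u)\big|\le\mathfrak C(\Omega,B,M)\,n^{-1/d}. \tag{4.5}$$

**Step 4. Total error bound.** Inserting (4.4) and (4.5) into (4.3) proves the following.

**Theorem 4.2.** *Under Assumption 4.1, let $L\ge2$ and $\mathfrak n_\theta\ge\mathfrak C(\Omega,p)\sqrt n+2L$. For the sigmoidal class $\mathcal P=\mathcal{NN}(L,\mathfrak n_\theta,\|\cdot\|_{C^2(\overline\Omega)},2B)$,*

$$\mathbb E\|\widehat u-u^*\|_{H^1(\Omega)}^2\le\mathfrak C(\Omega,B,M,c_1)\,n^{-1/d}.$$

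With the normalization of Remark 4.2, this contains [8, Theorem 4.8], which asks for $\mathfrak n_\theta\ge\mathfrak Cn^{1/(2(1-3\nu))}$ with a small $\nu>0$.

### 4.3 Proof of Theorem 3.3

**Theorem 4.3.** *Let $s,t$ be integers with $1\le t\le s-1$ and $t<d/2$, and let $\|f_0\|_{W^{s,\infty}(Q)}\le B$. Let $L\ge2$ and $\mathfrak n_\theta\ge\mathfrak C(d,s)n^{t/(2(s-t))}+2L$. For the sigmoidal class $\mathcal P=\mathcal{NN}(L,\mathfrak n_\theta,\|\cdot\|_{C^t},2B)$,*

$$\mathbb E\|\widehat f-f_0\|_{L^2(\mu)}^2\le\big(B^2+45(2d)^tB^2+30d^tBV\big)\,n^{-t/d}.$$

*Proof.* Lemma 4.3, with $m=s$ and $\epsilon=n^{-t/(2d)}$, gives a network with $\|\bar f-f_0\|_{C^t}\le Bn^{-t/(2d)}\le B$. So $\bar f\in\mathcal P$ and $\mathcal E_{app}\le B^2n^{-t/d}$. The $C^t$ norms of $h$ and $h^2$ are at most $3B$ and $9\cdot2^tB^2$. Apply Lemma 4.2 and Proposition 4.1. □

This contains [8, Theorem 4.10], whose size threshold has the larger exponent $t/(2(s-\eta-\nu\eta))$, where $t\le\eta\le s-1$ and $\nu>0$ is small.

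## 5 Conclusion

The main theorem of [8] follows from one explicit interpolant and one variance computation. The $W^{1,\infty}$ approximation theorem and the entropy estimates of that paper are bypassed, and we do not reprove them. The argument also covers $1\le\beta<2$, part of the range left for future work there. Like [8], it concerns empirical risk minimizers and does not address how to enforce the norm constraint during training.

## A Appendix

### A.1 Lemmas for the regression model

#### A.1.1 Proof of Lemma 4.1

*Error.* For $x\in Q$ and $0\le u<1$, the point $\lfloor Nx+u\mathbf 1\rfloor/N$ lies in $Q$ and is within $1/N$ of $x$ in each coordinate. Hence $|\bar f|\le B$ and $|\bar f-f_0|\le dB/N$.

*Lipschitz bound.* The quantity $\lfloor a+u\rfloor$ is nondecreasing in $a$, and $\int_0^1\lfloor a+u\rfloor\,du=a$. Therefore

$$|\bar f(x)-\bar f(y)|\le\frac BN\sum_{i=1}^d\int_0^1\big|\lfloor Nx_i+u\rfloor-\lfloor Ny_i+u\rfloor\big|\,du=B\|x-y\|_1.$$

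*Realization.* Fix $j\in\{0,\dots,N\}^d$ and put $z=Nx-j$. We have $\lfloor Nx+u\mathbf 1\rfloor=j$ exactly when $-z_i\le u<1-z_i$ for all $i$. The set of such $u\in[0,1)$ is an interval of length

$$\phi(z)=\sigma\Big(1-\max_i\sigma(z_i)-\max_i\sigma(-z_i)\Big).$$

Thus $\bar f(x)=\sum_jf_0(j/N)\,\phi(Nx-j)$.

One hidden layer computes the $2d$ numbers $\sigma(\pm z_i)$. For $a,b\ge0$ we have $\max\{a,b\}=\sigma(a-b)+\sigma(b)$ and $a=\sigma(a)$. So $\lceil\log_2d\rceil$ more layers of width at most $2d$ compute both maxima by pairing, and one more computes $\phi$. Running $(N+1)^d$ copies in parallel and adding the output map gives the width and depth in (4.2). Since $\phi\ge0$, any further layers can pass its values on unchanged. □

#### A.1.2 Proof of Lemma 4.2

For $x,y\in K$, Taylor's formula reads

$$\psi(x)=\sum_{|\alpha|<t}\frac{(x-y)^\alpha}{\alpha!}D^\alpha\psi(y)+\sum_{|\alpha|=t}\frac{(x-y)^\alpha}{\alpha!}\int_0^1tr^{t-1}D^\alpha\psi\big((1-r)x+ry\big)\,dr. \tag{A.1}$$

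We average it over $y$ with respect to the uniform probability measure $\lambda$ on $K$. For $0<r\le1$, the substitution $z=(1-r)x+ry$ gives

$$\int(x-y)^\alpha D^\alpha\psi\big((1-r)x+ry\big)\,\lambda(dy)=\int k_{\alpha,r}(x,z)\,D^\alpha\psi(z)\,\lambda(dz),$$

where

$$k_{\alpha,r}(x,z)=r^{-d}\Big(\frac{x-z}r\Big)^\alpha\,\mathbb 1\{z\in(1-r)x+rK\}.$$

The terms with $|\alpha|<t$ correspond to $r=1$. By convexity, $(1-r)x+rK$ is a subset of $K$, and its $\lambda$-measure is $r^d$. On this set $|k_{\alpha,r}|\le r^{-d}$, because $(x-z)/r=x-y\in[-1,1]^d$. So for every $x\in K$,

$$\int|k_{\alpha,r}(x,z)|\,\lambda(dz)\le1,\qquad\int k_{\alpha,r}(x,z)^2\,\lambda(dz)\le r^{-d}. \tag{A.2}$$

Apply $G_\zeta$ to the averaged form of (A.1). The first bound in (A.2) justifies Fubini's theorem, and we get $|G_\zeta(\psi)|\le Z\|\psi\|_{C^t(K)}$ with

$$Z=\sum_{|\alpha|<t}\frac{Z_{\alpha,1}}{\alpha!}+\sum_{|\alpha|=t}\frac1{\alpha!}\int_0^1tr^{t-1}Z_{\alpha,r}\,dr,\qquad Z_{\alpha,r}=\int\big|G_\zeta\big(k_{\alpha,r}(\cdot,z)\big)\big|\,\lambda(dz).$$

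These variables do not depend on $\psi$.

The first bound in (A.2) gives $\mathbb EZ_{\alpha,r}\le2\mathbb E|\zeta|\le2v$. The second, together with the Cauchy–Schwarz inequality and the variance of a sample mean, gives

$$(\mathbb EZ_{\alpha,r})^2\le\int\frac{\mathbb E[\zeta^2k_{\alpha,r}(X,z)^2]}{n}\,\lambda(dz)\le\frac{v^2}{nr^d}.$$

Use the first estimate for $r\le n^{-1/d}$ and the second for larger $r$. Since $d-2t\ge1$,

$$\int_0^1tr^{t-1}\,\mathbb EZ_{\alpha,r}\,dr\le\Big(2+\frac{2t}{d-2t}\Big)v\,n^{-t/d}\le(2+2t)\,v\,n^{-t/d}.$$

Finally, $\sum_{|\alpha|=j}1/\alpha!=d^j/j!$, so

$$\mathbb EZ\le v\,n^{-1/2}\sum_{j<t}\frac{d^j}{j!}+\frac{2+2t}{t!}\,d^t\,v\,n^{-t/d}\le(1+4)\,d^t\,v\,n^{-t/d}.$$

The statement for $W^{1,\infty}(Q)$ follows from the approximation in Section 2.1, since $G_\zeta$ is continuous under uniform convergence. □

### A.2 Proof of Lemma 4.3

We may assume $A=1$. Constants depend only on $K$ and $m$. Let $N\ge1$ be an integer.

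*From $\psi$ to a polynomial.* This is a standard Jackson-type argument. Stein's extension theorem [17, Chapter VI, Theorem 5] provides a bounded extension operator from $W^{m,\infty}$ of a bounded Lipschitz domain to $W^{m,\infty}(\mathbb R^d)$. It applies to the interior of $K$. After multiplying by a cutoff, we obtain an extension $F$ of $\psi$, supported in $[-1,2]^d$, with $\|F\|_{W^{m,\infty}}\le\mathfrak C$.

Fix a real Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]^d$ and equals one near the origin. Then $\int\varphi=1$ and all other moments of $\varphi$ vanish. Put $F_N(x)=\int F(x-y/N)\varphi(y)\,dy$. For $|\alpha|\le t$, expand $D^\alpha F(x-y/N)$ about $x$ to degree $m-t-1$. The remainder is at most $\mathfrak C(|y|/N)^{m-t}$, so

$$\|F-F_N\|_{C^t(Q)}\le\mathfrak CN^{t-m}.$$

By Fourier inversion, $F_N(x)=\int_{[-N,N]^d}a(\omega)e^{i\omega\cdot x}d\omega$ with $|a|\le\mathfrak C$. Replace the exponential by its Taylor polynomial of degree $J=6dN+t$, and let $P$ be the real part of the result. On $Q$ we have $|\omega\cdot x|\le dN$. After $|\alpha|\le t$ differentiations in $x$, the error in the exponential is at most

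$$N^t\frac{(dN)^q}{q!}\le N^t\Big(\frac{edN}q\Big)^q\le N^t2^{-6dN},\qquad q=J-|\alpha|+1>6dN.$$

Hence $\|F_N-P\|_{C^t(Q)}\le\mathfrak CN^{d+t}2^{-6dN}$, and so $\|\psi-P\|_{C^t(K)}\le\mathfrak CN^{t-m}$. Choose $N\le\mathfrak C\epsilon^{-1/(m-t)}$ so that this error is at most $\epsilon/2$.

*From the polynomial to a network.* We use the difference quotients of [14]. Since $\rho$ is real analytic and not a polynomial, each of its derivatives has at most countably many zeros. Choose $b$ with $\rho^{(l)}(b)\ne0$ for all $l\ge0$. For $|\alpha|\le J$ and $\delta>0$, repeated use of the fundamental theorem of calculus gives

$$\delta^{-|\alpha|}\sum_{0\le j\le\alpha}(-1)^{|\alpha-j|}\binom\alpha j\rho(b+\delta j\cdot x)=x^\alpha\,\mathbb E\,\rho^{(|\alpha|)}(b+\delta S\cdot x).$$

Here $S_i$ is a sum of $\alpha_i$ uniform variables on $[0,1]$, all independent. As $\delta\to0$, the right side tends to $\rho^{(|\alpha|)}(b)x^\alpha$ in $C^t(Q)$.

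For small $\delta$, some linear combination of the neurons $\rho(b+\delta j\cdot x)$, $j\in\{0,\dots,J\}^d$, is therefore within $\epsilon/4$ of $P$ in $C^t(Q)$. This network has depth two and at most $(d+2)(J+1)^d\le\mathfrak C\epsilon^{-d/(m-t)}$ nonzero weights.

To reach depth $L$, compose it $L-2$ times with $y\mapsto(\rho(\gamma y)-\rho(0))/(\gamma\rho'(0))$. Each composition adds one layer and at most two weights. As $\gamma\to0$, this map tends to the identity in $C^t$ on bounded intervals, so the additional error is below $\epsilon/4$ for small $\gamma$. □
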